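# Testing k-wise Independence Takes $n^{2k/3-O(1)}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples are needed to decide whether a distribution on $n$ bits is $k$-wise independent or $\delta$-far from every such distribution, for constant $k$. Alon, Andoni, Kaufman, Matulef, Rubinfeld and Xie placed the exponent of $n$ between $(k-1)/2$ and $k$. We show that it is $2k/3$, up to an additive constant that does not depend on $k$.

Our main result is a lower bound. For every even $k\ge 6$ and every $\varepsilon>0$, any tester needs $n^{2(k-1)/3-\varepsilon}\delta^{-4/3}$ samples, for all $\delta$ between $n^{-k/4}$ and a small constant. For odd $k\ge7$ the same holds with $k-2$ in place of $k-1$. A tester using $\tilde O(n^{2k/3}\delta^{-4/3})$ samples in this range shows that these bounds are tight up to factors of about $n^{2/3}$ and $n^{4/3}$, respectively. The hard instances hide a defect of vanishing mass at the top of a tree of parity constraints, which makes the defect expensive to repair.

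## 1 Introduction

Call a distribution on $\{\pm1\}^n$ *$k$-wise independent* when every $k$ of its coordinates are jointly uniform. This property is described by about $n^k$ linear equations, one for each parity of at most $k$ bits. How many samples does it take to check them?

Alon et al. [1] introduced this question. They gave a tester using $\tilde O(n^k/\delta^2)$ samples and proved a lower bound of $\Omega(n^{(k-1)/2}/\delta)$. O'Donnell and Zhao [11] removed the logarithms from the upper bound and proved an $\Omega(n/\delta^2)$ lower bound for $k=2$. To our knowledge these are the best published bounds, and they are quadratically far apart.

Both lower bounds use the uniform distribution as the yes instance. As shown in [11], $\tilde O(n^{k/2}/\delta^2)$ samples suffice to tell the uniform distribution from all far ones. A lower bound beyond $n^{k/2}$ therefore needs structured yes instances, and we construct such instances here.

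### 1.1 Our Results and Techniques

**Definition 1.1.** A *$\delta$-tester* receives independent samples from a distribution $D$ on $\{\pm1\}^n$. With probability at least $2/3$, it must accept if $D$ is $k$-wise independent, and reject if $D$ has statistical distance more than $\delta$ from every $k$-wise independent distribution.

**Theorem 1.2 (Main theorem).** *Let $k\ge6$ and $\varepsilon>0$, and let $k^*=2\lfloor k/2\rfloor$. There is $\delta_0=\delta_0(k,\varepsilon)>0$ such that, for all large $n$ and all $n^{-k^*/4}\le\delta\le\delta_0$, every $\delta$-tester uses at least*
$$n^{2(k^*-1)/3-\varepsilon}\,\delta^{-4/3}$$
*samples.*

Table 1 compares this theorem, and the upper bound of Theorem 3.1, with earlier work.

**Table 1: Sample complexity for constant $k$**

| Reference | Upper bound | Lower bound |
|---|---|---|
| [1] | $\tilde O(n^k/\delta^2)$ | $\Omega(n^{(k-1)/2}/\delta)$, for $k>2$ |
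| [11] | $O(n^k/\delta^2)$ | $\Omega(n/\delta^2)$, for $k=2$ |
| this paper | $\tilde O(n^{2k/3}/\delta^{4/3})+O(n^{k/2}/\delta^2)$ | $n^{2(k^*-1)/3-\varepsilon}/\delta^{4/3}$, for $k\ge6$ |

Let $\alpha(k)$ be the infimum of the $\alpha$ such that $O(n^\alpha)$ samples suffice for each fixed $\delta$. For even $k\ge6$ we obtain
$$\frac{2k}{3}-\frac23\le\alpha(k)\le\frac{2k}3 .$$
For odd $k\ge7$ the left side becomes $2k/3-4/3$. The exponent of $\delta$ is tight throughout the range of Theorem 1.2. We do not determine the additive constant, and our $\delta_0$ tends to $0$ with $\varepsilon$.

#### 1.1.1 The lower bound

The exponent $2/3$ is familiar from closeness testing, where collisions among heavy elements mask the signal [3, 15, 5]. We use masking too, but with a different source of distance. In our no instances, a few hidden groups of heavy points carry signs that fail to cancel. These points have vanishing total mass, so we must prevent a repair that simply deletes them.

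To this end, each such point also contributes to further parities. Its contribution there is cancelled by lighter points whose total mass is larger by a factor $q$, a small power of $n$. Those points are held in place in the same way. After a constant number of levels, the resulting trees carry constant mass. A nearby $k$-wise independent distribution must keep almost all of the last level. We show that it must then keep almost all of every level, including the defect.

Two devices make this work. First, each sign is passed down the tree as two additive secret shares, so the well-sampled lower levels say almost nothing about the top. The resulting parity system is in the spirit of Tseitin's formulas [14]. Second, the points are arranged in orbits of a dual BCH code, the classical small $k$-wise independent space [2]. This cancels every parity of size at most $k$ other than the ones we intend to use.

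#### 1.1.2 The upper bound

The upper bound shows that Theorem 1.2 is nearly optimal. It combines three known ideas: the linear programming duality of [11], ridge-regularized kernel statistics [8, 7], and flattening by a preliminary sample [6].

## 2 Preliminaries

Write $\Delta$ for statistical distance, $\mathcal D_{\rm kwi}$ for the set of $k$-wise independent distributions, and $U_n$ for the uniform distribution. Products of points of the cube are coordinatewise. We use $|\cdot|$ for the Euclidean and Frobenius norms.

### 2.1 Biases and Duality

The *bias* of $D$ on $S\subseteq[n]$ is $\mathbf E_D\prod_{\xi\in S}x_\xi$. A distribution lies in $\mathcal D_{\rm kwi}$ exactly when its biases vanish for $1\le|S|\le k$.

**Fact 2.1 (see [11]).** *If $\Delta(D,\mathcal D_{\rm kwi})>\delta$, there is a polynomial $p\ge0$ of degree at most $k$ with $\mathbf E_D\min(p,1)>\mathbf E_{U_n}p+\delta$ and $\mathbf E_{U_n}p^2\le e^{2k}$.*

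*Proof.* By the minimax theorem, some $f:\{\pm1\}^n\to[0,1]$ has $\mathbf E_Df>\delta+\max_{D'\in\mathcal D_{\rm kwi}}\mathbf E_{D'}f$. By duality, the maximum equals $\mathbf E_{U_n}p$ for some $p\ge f$ of degree at most $k$. In particular $\|p\|_1\le1$, and hypercontractivity gives $\|p\|_2\le e^k\|p\|_1$ [10, Theorem 9.22]. □

### 2.2 Dual BCH Codes and Concentration

**Fact 2.2 ([2]; [9, Chapter 9]).** *Let $k$ be even and let $n+1$ be a large power of two. There is a subgroup $\mathcal C\le\{\pm1\}^n$ of order $N=(n+1)^{k/2}$ whose uniform distribution is $k$-wise independent. Every $c\in\mathcal C$ other than the identity has $|\sum_\xi c_\xi|\le k\sqrt{n+1}$.*

Since $k$ is even, Khintchine's inequality transfers to $\mathcal C$. For any vectors $z_\xi$,
$$\sum_{c\in\mathcal C}\Big|\sum_\xi c_\xi z_\xi\Big|^k\le N\Big(k\sum_\xi|z_\xi|^2\Big)^{k/2}.\tag{1}$$

**Fact 2.3 (from Caffarelli's contraction theorem [4]).** *Let $V$ be a standard Gaussian vector conditioned on a convex body, and let $F$ be $\ell$-Lipschitz. Then $F(V)$ exceeds its mean by $t$ with probability at most $e^{-t^2/2\ell^2}$. The same holds for its median.*

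**Fact 2.4 (Matrix Chernoff bound [13]).** *Suppose independent positive semidefinite $M\times M$ matrices have operator norm at most $r$, and their expectations sum to $I$. Then their sum is $\succeq I/2$ except with probability $Me^{-1/(8r)}$.*

## 3 Testing k-wise independence

### 3.1 Upper bound

Let $M=\sum_{j=1}^k\binom nj$, and let $\psi(x)\in\{\pm1\}^M$ list the parities of $x$ of sizes $1$ to $k$. Put $\mu=\mathbf E_D\psi$ and $\Sigma=\mathbf E_D\psi\psi^T$. With $c=(2e^k+2)^{-2}$ and a large constant $C=C(k)$, set
$$\lambda=\lceil32M\ln M\rceil,\qquad s=\min\{\lambda,\lceil(\lambda M)^{1/3}\delta^{-4/3}\rceil\},\qquad m=\big\lceil C\delta^{-2}\sqrt{\lambda M/s}\,\big\rceil .$$

> **Algorithm** Ridge-Test$(D,k,\delta)$
>
> 1. Draw $x_1,\dots,x_s$. Let $\psi_i=\psi(x_i)$ and $R=\lambda(\lambda I+\sum_i\psi_i\psi_i^T)^{-1}$.
> 2. Estimate $Q=\mu^TR\mu$ by $\hat Q=\hat\mu_1^TR\hat\mu_2$, where each $\hat\mu_j$ averages $\psi$ over $m$ fresh samples.
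> 3. Using $O(s)$ fresh samples, compute a median-of-means estimate $\hat g_i$ of each $g_i=\psi_i^TR\mu/\lambda$.
> 4. Accept iff $\hat Q\le c\delta^2/2$ and $\max_i\hat g_i\le1/(100s)$.

**Theorem 3.1 (Sample upper bound).** *For fixed $k$ and large $n$, Ridge-Test is a $\delta$-tester using $O\big(n^{2k/3}(\log n)^{1/3}\delta^{-4/3}+n^{k/2}\delta^{-2}\big)$ samples.*

*Proof.* The sample count is $O(s+m)$, as claimed. Apply Fact 2.4 to the matrices $B^{-1/2}(\psi_i\psi_i^T+\frac\lambda sI)B^{-1/2}$, where $B=s\Sigma+\lambda I$. Their norms are at most $M/\lambda+1/s\le1/(16\ln M)$. So with probability at least $1-1/M$ we have $s\Sigma\preceq2\lambda R^{-1}$, and hence $R\Sigma R\preceq(2\lambda/s)R\preceq(2\lambda/s)I$.

On this event,
$$\operatorname{Var}\hat Q\le\frac{\operatorname{tr}(R\Sigma R\Sigma)}{m^2}+\frac{2\mu^TR\Sigma R\mu}{m}\le\frac{2\delta^4}{C^2}+\frac{8\delta^2Q}{C}.$$
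Thus $|\hat Q-Q|\le\frac14\max(Q,c\delta^2)$ with probability $0.99$. One sample estimates $g_i$ with variance at most $2M/(s\lambda)\le1/(16s\ln M)$. So $O(\ln M)$ groups of $O(s/\ln M)$ samples give all the $g_i$ to within $1/(100s)$, with probability $0.99$.

If $D\in\mathcal D_{\rm kwi}$, then $\mu=0$ and the algorithm accepts. Suppose instead that $D$ is $\delta$-far. Take $p$ from Fact 2.1, and put $t=\mathbf E_D(p-1)_+$. By Markov's inequality, $\sum_i(p(x_i)-1)_+\le50st$ with probability $0.98$. Acceptance would imply $Q\le c\delta^2$ and $g_i\le1/(50s)$ for all $i$. The definition of $R$ gives
$$\mu=R\mu+\sum_ig_i\psi_i,\qquad Q=|R\mu|^2+\lambda|g|^2 .$$
Pair the first identity with the nonconstant coefficients of $p$, and split $p=\min(p,1)+(p-1)_+$. Since $s\le\lambda$,
$$\delta+t<\mathbf E_Dp-\mathbf E_{U_n}p\le e^k|R\mu|+\sqrt s\,|g|+t\le(e^k+1)\sqrt Q+t\le\delta/2+t .$$
This is impossible, so the algorithm rejects. □

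### 3.2 Lower bound

We first describe an abstract testing problem, and then embed it in the cube. Assume that $k\ge6$ is even, $\varepsilon<0.1$, $\delta\ge n^{-k/4}$, and $n+1$ is a power of two.

**Parameters.** Let $q$ be the least power of two above $n^{\varepsilon'}$, and let $L$ be the largest integer with
$$q^{3L}\le n^{k-1-\varepsilon}/\delta^2.\tag{2}$$
The exponent hidden in $q^{O(1)}$ will depend only on $k$. We choose $\varepsilon'=\varepsilon'(k,\varepsilon)>0$ so small that all such factors are at most $n^{\varepsilon/4}$. All other constants may depend on $k$ and $\varepsilon$. In particular, $L\le k/\varepsilon'$ is bounded. Let $\mathbb F=\mathbb F_2^{\log_2q}$, with characters $\chi_\beta(\gamma)=(-1)^{\beta\cdot\gamma}$, and put $\eta_i=q^{i-L}$.

**The network.** A *node* of depth $i\in[L]$ is a triple $(u,\alpha,\omega)$, where $u,\alpha\in\mathbb F^L$ and
$$\omega=(\gamma_1,r_1,\dots,\gamma_{i-1},r_{i-1},\gamma_i),\qquad\gamma_j\in\mathbb F,\quad r_j\in\{1,2\}.$$
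We call $u$ its *unit* and $\gamma_i$ its *class*. Its mass is $p_i=q^{-2L-i}/(2^L-1)$. The masses of all nodes sum to $1$.

A *gadget* of depth $i$ consists of $q^2$ nodes of depth $i$, its *members*, that agree in everything except $\alpha_i$ and $\gamma_i$. For $i\ge2$, deleting $(r_{i-1},\gamma_i)$ from the members gives $q$ nodes, the *parents* of the gadget. The gadget is child number $r_{i-1}$ of each parent. Thus every node of depth less than $L$ has two child gadgets. Every gadget has $q$ *ports* $\beta\in\mathbb F$. For $i\ge2$ the ports are assigned bijectively to the parents, in a way fixed in Appendix A.2.

A *root* is a gadget of depth $1$. Its *tree* contains its members, their child gadgets, the members of those, and so on. The depth-$i$ nodes of the tree are exactly the depth-$i$ nodes that agree with the root in $u$ and in $\alpha_{i+1},\dots,\alpha_L$. Every gadget in the tree, other than the root, has exactly one parent in the tree.

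**The instances.** A *label* is an element of the group
$$G=\{(\sigma_0,\sigma_1,\sigma_2)\in\{\pm1\}^3:\sigma_0\sigma_1\sigma_2=1\}.$$
Each unit is independently *live* with probability $1/2$. A live unit picks one of its $q^{L-1}$ roots uniformly, and the nodes and gadgets of that tree become *active*. Active nodes receive *frozen* labels from the top down, by the following rules.

1. Once $\sigma_0$ is set at a node, $(\sigma_1,\sigma_2)$ is chosen uniformly subject to $\sigma_1\sigma_2=\sigma_0$.
2. Suppose a gadget is child $r$ of an active node, which occupies port $\beta$ and has $\sigma_r=\sigma$. Then $(\beta,\sigma)$ is the *active signed port* of the gadget. Every member of class $\gamma$ gets $\sigma_0=-\sigma\chi_\beta(\gamma)$.
3. In a **yes instance**, a fixed half of each class of the root gets $\sigma_0=1$, and the other half gets $\sigma_0=-1$.
4. In a **no instance**, the root picks a uniformly random active signed port $(\beta,\sigma)$. Its members are labelled as in rule 2, although no parent occupies the port.

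A sample from an instance is a node, drawn according to the masses, together with a label. An active node shows its frozen label. An inactive node shows a fresh uniform label each time.

The next two lemmas are proved in Appendix A.

**Lemma 3.2 (Indistinguishability).** *Let $m=(2^L-1)q^{2L-5}$. The laws of $\operatorname{Poi}(m)$ samples from a random yes instance and from a random no instance are at distance $o(1)$.*

**Lemma 3.3 (Embedding Lemma).** *Let $\delta\le\delta_0(k,\varepsilon)$. There is a random channel from labelled nodes to $\{\pm1\}^n$, chosen independently of the instance, whose output distribution $D$ has the following properties.*

1. *For every yes instance, $D\in\mathcal D_{\rm kwi}$.*
2. *For a random no instance, $\Delta(D,\mathcal D_{\rm kwi})>\delta$ with probability $1-o(1)$.*

*Proof of Theorem 1.2.* By Lemma 3.3, a $\delta$-tester using at most $m/2$ samples, composed with the channel, would distinguish the two laws in Lemma 3.2 with advantage $1/3-o(1)$. So no such tester exists. By the maximality of $L$,
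$$m\ge q^{-7}\big(n^{k-1-\varepsilon}/\delta^2\big)^{2/3}\ge n^{2(k-1)/3-11\varepsilon/12}\,\delta^{-4/3}.$$
For general $n$, append uniform bits. This preserves $k$-wise independence and does not decrease the distance. It costs only constant factors, and the proofs below are unaffected by a constant factor in the lower limit on $\delta$.

For odd $k$, map $x\in\{\pm1\}^{n-1}$ to $(z,zx)$, where $z$ is a uniform sign. If $x$ is $(k-1)$-wise independent, the image is $k$-wise independent, since all its biases of odd size vanish. The inverse map $(z,x')\mapsto zx'$ sends $k$-wise independent distributions to $(k-1)$-wise independent ones, so far distributions stay far. Hence the bound for $k-1$ applies to $k$. □

## A Proofs for the lower bound

Section A.1 proves Lemma 3.2. Section A.2 builds the channel and proves part 1 of Lemma 3.3. Sections A.3–A.6 prove part 2.

### A.1 Proof of Lemma 3.2

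The sample counts of the nodes are independent Poisson variables, with mean $\nu_i=q^{-i-5}$ at depth $i$. The $q^L$ units are independent, so it suffices to show that one unit contributes $o(q^{-L})$ to the squared Hellinger distance.

Fix a unit and condition on its counts. Let $f,f'$ be the densities of the observed labels in the two cases, relative to independent uniform labels. Both are at least $1/2$, because the unit is live only with probability $1/2$. So the squared Hellinger distance is at most $\|f-f'\|_2^2$. We bound this by Parseval's identity.

A character $\Psi$ assigns to each sample one of the characters $1,\sigma_0,\sigma_1,\sigma_2$ of $G$. Condition on the root. If $\Psi$ is nontrivial on a sample outside the tree, its mean is zero. Otherwise, process the tree from the bottom up. At a node, multiply the characters of its samples, together with $\sigma_r$ for each child $r$ that is odd. Call the node *even* if the product is $1$, *odd* if it is $\sigma_0$, and *failed* otherwise. A gadget is odd if it has an odd number of odd members, and even otherwise.

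By rule 2, the subtree of an even node contributes a fixed sign to $\Psi$. The subtree of an odd node contributes a fixed sign times the node's $\sigma_0$. By rule 1, a deepest failed node makes the mean of $\Psi$ zero. Hence the means of $\Psi$ in the two cases can differ only if no node fails and some member of the root is odd. Call such a $\Psi$ *informative* for that root.

Let $d(\Psi)$ be the least depth at which $\Psi$ is nontrivial. A node of depth $d$ lies in $q^{d-1}$ trees, so $\Psi$ is informative for at most $q^{d(\Psi)-1}$ roots. Its Fourier coefficient in $f-f'$ has absolute value at most the fraction of roots for which it is informative. Therefore
$$\mathbf E\|f-f'\|_2^2\le q^{1-L}\sum_{d=1}^Lq^{d-1}N_d,\tag{3}$$
where $N_d$ is the expected number of characters that are informative for a fixed root and trivial at all depths less than $d$.

Let $a_i$ and $b_i$ be the expected numbers of failure-free characters on the subtree of a depth-$i$ node that make it even and odd, respectively. Define $A_i,B_i$ likewise for a gadget, with $A_{L+1}=1$ and $B_{L+1}=0$. On $j\ge1$ samples, exactly $4^{j-1}$ assignments have any given product. So at one node, the expected number of assignments is $1+O(\nu_i^2)$ for the trivial product, and $O(\nu_i)$ for each other product. This gives
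$$\begin{aligned}a_i&=(1+O(\nu_i^2))A_{i+1}^2+O(\nu_i)(2A_{i+1}B_{i+1}+B_{i+1}^2),\\ b_i&=(1+O(\nu_i^2))B_{i+1}^2+O(\nu_i)(2A_{i+1}B_{i+1}+A_{i+1}^2),\\ A_i\pm B_i&=(a_i\pm b_i)^{q^2}.\end{aligned}$$
Downward induction on $i$ yields
$$a_i=1+O(q^{-2i-8}),\quad b_i=O(q^{-i-5}),\quad A_i=1+O(q^{-2i-6}),\quad B_i=O(q^{-i-3}).$$

To compute $N_d$, set $\nu_i=0$ for $i<d$. The same bounds hold, and for $i<d$ we also have $q^2b_i=q^2B_{i+1}^2=O(B_{i+1})$ and $B_i=O(q^2b_i)$. Hence
$$N_d=(a_1+b_1)^{q^2}-a_1^{q^2}=O(q^2b_1)=O(q^{-d-3}).$$
So (3) is $O(q^{-L-3})$, as required. □

### A.2 The channel

**A symmetry group.** The group $\mathbb F^L\times\mathbb F^L$ acts on the network by translating $(u,\alpha)$. We need a subgroup $W$ of order $N=|\mathcal C|$ with two properties.

- **(W1)** No nonzero element has $u=0$ and $\alpha$ supported within two consecutive coordinates.
- **(W2)** At most $K_i=\max(1,q^3\eta_iN/q^L)$ elements have $u=0$ and $\alpha_{i+1}=\dots=\alpha_L=0$.

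If $N\le q^L$, take $W\le\mathbb F^L\times\{0\}$. Otherwise let $h=\lceil\log_q(N/q^L)\rceil+2$. We have $h\le L$, because $2(k-1-\varepsilon)/3>k/2+1/4$. Take $W=\mathbb F^L\times W_1$, where the vectors of $W_1$ are supported on the last $h$ coordinates, and their odd-indexed and even-indexed entries each sum to zero.

By (W1), $W$ acts freely on gadgets. So we can assign ports to parents in a $W$-invariant way, and we do. Let $\phi:W\to\mathcal C$ be a uniformly random isomorphism.

**Slots.** Choose $2Lk+1$ disjoint *slots* in $[n]$, each of size $n'=\lfloor n/(2Lk+1)\rfloor$. We require every nonidentity codeword to have sum $O(\sqrt{n\log n})$ on every slot. A random choice works, by Fact 2.2 and Hoeffding's inequality.

One slot is the *name slot*. The others form *blocks* of $k$ slots, indexed by $[L]\times\{1,2\}$. A depth-$i$ gadget that is child number $r$ uses block $(i,r)$, and roots use block $(1,1)$.

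**Atoms.** Let $(e_a)_{a\in\mathbb F}$ be the standard basis of $\mathbb R^{\mathbb F}$, and let $f_c=q^{-1/2}\sum_a\chi_c(a)e_a$. Consider a node of class $\gamma$ in gadget $g_0$, occupying ports $\beta_1,\beta_2$ of its children $g_1,g_2$. An *atom* $y$ of this node is a choice of $c,d,a_1,a_2\in\mathbb F$. It *touches* $g_0,g_1,g_2$, and it carries three $k$-tuples of vectors:
$$\begin{aligned}t^0&=(f_c,\,f_d,\,f_{c+\gamma},\,f_{d+\gamma},\,e_0,\dots,e_0),\\ t^r&=(e_{a_r},\,e_{a_r+\beta_r},\,e_{a_r},\,e_{a_r+\beta_r},\,e_0,\dots,e_0)\qquad(r=1,2).\end{aligned}$$
At depth $L$, omit everything that refers to $g_1,g_2$. An atom is active if its node is. The group $W$ acts on atoms by moving the node and keeping $c,d,a_1,a_2$.

Let $T_\gamma$ be the average of $\bigotimes_jt^0_j$ over $c,d$. Let $H_\beta$ be the average of $\bigotimes_jt^r_j$ over $a_r$, when $\beta_r=\beta$. Since $\mathbf E_c\,f_c\otimes f_{c+\gamma}=\frac1q\sum_a\chi_\gamma(a)\,e_a\otimes e_a$, we have $T_\gamma=\frac1q\sum_\beta\chi_\beta(\gamma)H_\beta$. Equivalently,
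$$H_\beta=\sum_\gamma\chi_\beta(\gamma)T_\gamma.\tag{4}$$

**Random matrices.** Let $\mathcal R$ be the standard Gaussian law on $\mathbb R^{\mathbb F}$, conditioned on $|\langle z,e_a\rangle|\le1$ and $|\langle z,f_a\rangle|\le1$ for all $a$. It is invariant under negation, under translation of the index, and under multiplication by characters. So its mean is zero and its covariance is $\rho I$ for some $\rho$.

By Šidák's lemma [12], an intersection of symmetric slabs has Gaussian measure at least the product of their measures. So the conditioning event has measure at least $0.68^{2q}\ge e^{-q}$. The event $|z|^2\le e^{-5}q$ has Gaussian measure at most $e^{-2q}$. Hence $\rho\ge e^{-5}/2$.

Each gadget $g$ gets a matrix $V_g$ with $q$ columns and with rows indexed by its block. We write $V_{g,j}$ for the rows in slot $j$. Each atom $y$ gets a matrix $V_y$ with $q$ columns and with rows indexed by the name slot. For one representative of each $W$-orbit, draw all rows independently from $\mathcal R$. Translation by $w\in W$ multiplies row $\xi$ by $\phi(w)_\xi$. Let $V$ denote the collection of representative matrices. Fact 2.3 applies to $V$.

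**Output.** A *pattern* is an element $s\in G^k$, with entries $s_j=(s_j^0,s_j^1,s_j^2)$. Its label is given by $\sigma_r(s)=\prod_js_j^r$. The pair $(y,s)$ *emits* independent bits whose vector of means is

- $s_j^rV_{g_r,j}t_j^r$ on slot $j$ of the block of $g_r$;
- $V_ye_0$ on the name slot;
- zero elsewhere.

These means lie in $[-1,1]$ by the definition of $\mathcal R$. Given a labelled node, the channel picks a uniform atom $y$ of the node and a uniform pattern $s$ with that label. It outputs a point emitted by $(y,s)$.

*Proof of Lemma 3.3, part 1.* Let $1\le|S|\le k$. The bias on $S$ of a point emitted by $(y,s)$ is a character of $s\in G^k$ times a number $m_S(y)$. Translation by $w$ keeps the character and multiplies $m_S(y)$ by $\prod_{\xi\in S}\phi(w)_\xi$.

Given the label, a character of $G^k$ has mean zero unless its $k$ components are equal. Since $|S|\le k$, the components can be equal and nontrivial only if $S$ is a *transversal*, meaning that it consists of one coordinate from each slot of a single block. For every other $S$, the contribution of an atom does not depend on the label. These contributions cancel over each orbit, by Fact 2.2.

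For a transversal $S$, the bias is a sum over the gadgets $g$ using that block. The term of $g$ is a linear function of the tensor
$$\Xi_g=\sum_{\text{active parents}}p_{i-1}\sigma_rH_\beta+\sum_{\text{active members}}p_i\sigma_0T_\gamma ,$$
where $i$ is the depth of $g$. For an inactive gadget both sums are empty. For an active gadget of depth $i\ge2$, we have $\Xi_g=0$ by (4) and rule 2, since each class has mass $qp_i=p_{i-1}$. For an active root, $\Xi_g=0$ by rule 3. □

From now on $D$ comes from a no instance. Only the active roots then have $\Xi_g\ne0$, and we cancel their contribution with a signed measure. Writing $\operatorname{Emit}(y,s)$ for the law of the emitted point, put
$$\tilde D=D-\sum_{v}p_1\,\mathbf E_{y,s}\big[\sigma_0(v)\,\sigma_0(s)\operatorname{Emit}(y,s)\big].\tag{5}$$
Here $v$ ranges over active nodes of depth $1$, $\sigma_0(v)$ is the frozen value, $y$ is a uniform atom of $v$, and $s$ is uniform in $G^k$. By the computation above, $\tilde D$ has total mass $1$, and all its biases of sizes $1$ to $k$ vanish.

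Let $\mu_i$ be the mass of the active nodes of depth $i$, and let $\mu_0=\mu_1/(2q)$. With probability $1-o(1)$, at least a third of the units are live. Then
$$\mu_{i+1}=2q\mu_i,\qquad\mu_i=\Theta(\eta_i),\qquad\sum_x|D(x)-\tilde D(x)|\le\mu_1\le\delta .\tag{6}$$
The last inequality uses $\mu_1\le q^{1-L}$ and $\delta\ge n^{-k/4}$.

### A.3 Reading a point

For $x\in\{\pm1\}^n$, define the linear forms
$$Y_{g,j}(x)=\frac{V_{g,j}^Tx}{\rho n'}\in\mathbb R^{\mathbb F},\qquad\ell_y(x)=\frac{\langle V_ye_0,x\rangle}{\rho n'},$$
with $x$ restricted to the relevant slot. The *readout* $Y_g(x)$ lists $Y_{g,1},\dots,Y_{g,k}$, and also $\ell_y$ for every atom $y$ touching $g$. It has at most $2q^6$ coordinates, and $Y_{g+w}(x)=Y_g(\phi(w)x)$.

The *ideal readout* $Y_g[y,s]$ is zero if $y$ does not touch $g$. If $g=g_r$, it has $Y_{g,j}=s_j^rt_j^r$, $\ell_y=1$, and $\ell_{y'}=0$ for $y'\ne y$. Put $\theta=q^5/\sqrt n$.

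**Lemma A.1.** *For each fixed $x$, with probability $1-n^{-\omega(1)}$, all $g$ satisfy $|Y_g(x)|\le\theta/2$. Moreover, with probability $1-o(1)$ the channel has both of the following properties.*

*(a) For every $(y,s)$, the emitted point satisfies $|Y_g(x)-Y_g[y,s]|\le\theta/2$ for all $g$, except with probability $n^{-\omega(1)}$.*

*(b) Every $x\in\{\pm1\}^n$ satisfies $\sum_{g:\,|Y_g(x)|\ge\theta}|Y_g(x)|^k=O(1)$.*

*Proof.* Fix $\phi$. Let $x$ be either fixed or emitted by $(y,s)$. Over the joint randomness of $V$ and $x$, each readout coordinate is an average of $n'$ independent bounded terms. For fixed $x$ its mean is zero. For emitted $x$ there are three cases.

- The coordinate uses one of the matrices used in the emission. Then its mean is the ideal value.
- It uses a nontrivial translate of such a matrix. Then its mean is $O(\sqrt{\log n/n})$, by the choice of slots.
- Otherwise its mean is zero.

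By Hoeffding's inequality, the error exceeds $q/\sqrt n$ with probability $e^{-\Omega(q^2)}$. A union bound gives the first claim. A union bound and Markov's inequality give (a).

For (b), fix $x$ and let $F(V)=\big(\sum_g(|Y_g(x)|-\theta/2)_+^k\big)^{1/k}$. Change $V$ by $E$. By (1), the changes of the readouts along one gadget orbit have $\ell_k$-norm $O(N^{1/k}|E'|/n)=O(|E'|/\sqrt n)$, where $E'$ is the part of $E$ used by that orbit. Each representative matrix is used by at most three gadget orbits. So $F$ is $O(n^{-1/2})$-Lipschitz.

The median of $F$ is zero by the first claim. By Fact 2.3, $F=O(1)$ except with probability $e^{-n}$. A union bound over $x$ proves (b). □

We assume (a) and (b) in what follows, except when computing probabilities over $V$ in Section A.5.

### A.4 Two kinds of test polynomials

Fix a small constant $\kappa>0$. Say that $x$ *matches* $(y,s)$ if $|\ell_y(x)|\ge2\theta$ and
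$$|Y_g(x)-\ell_y(x)Y_g[y,s]|\le\kappa|\ell_y(x)|\quad\text{for every $g$ touched by }y .$$
The *weight* of the match is $\ell_y(x)^k$. A point matches at most one of the atoms touching a given gadget. Indeed, two matches would give both $|\ell_y|\le\kappa|\ell_{y'}|$ and $|\ell_{y'}|\le\kappa|\ell_y|$.

**Atom polynomials.** These certify the presence of an atom. For an atom $y$ of depth less than $L$, write $\ell=\ell_y$ and $z_j^r=\langle Y_{g_r,j},t_j^r\rangle$. Define
$$\Pi_y=\ell^2\sum_{r=0}^2\Big(|Y_{g_r}|^2-\ell^2-\sum_j(z_j^r)^2\Big)+\sum_{r,j}\big(\ell^2-(z_j^r)^2\big)^2+\sum_j\big(z_j^1z_j^2-\ell z_j^0\big)^2,$$
$$P_y=\ell^k-(k+1)\kappa^{-2}\ell^{k-4}\Pi_y .$$
All three parts of $\Pi_y$ are nonnegative.

**Port polynomials.** These detect labels. For a signed port $o=(g,\beta,\sigma)$, define $P_o=\frac12\sum_{a\in\mathbb F}(X_a-\sigma X'_a)^2$, where
$$X_a=Y_{g,1}(a)\,Y_{g,2}(a+\beta)\prod_{j=5}^{k/2+2}Y_{g,j}(0),\qquad X'_a=Y_{g,3}(a)\,Y_{g,4}(a+\beta)\prod_{j=k/2+3}^{k}Y_{g,j}(0).$$
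Direct substitution gives its values on ideal readouts:
$$P_o[y,s]=\begin{cases}(1-\sigma\sigma_0(s)\chi_\beta(\gamma))/q&\text{if $y$ belongs to a member of $g$ of class }\gamma,\\1-\sigma\sigma_r(s)&\text{if $y$ belongs to the parent at port $\beta$, and }g=g_r,\\0&\text{otherwise.}\end{cases}\tag{7}$$
Suppose $o$ is active. Then a member gives $2/q$ if $\sigma_0(s)$ is its frozen value, and $0$ if not. The parent gives $0$ if $\sigma_r(s)$ is its frozen value, and $2$ if not.

**Near and far parts.** We group these *objects* into *families*. The atoms of depth $i$ form a family of level $i$, for $1\le i<L$. The signed ports of gadgets of depth $i+1$ form another family of level $i$, for $0\le i<L$. Each $P_o$ is homogeneous of degree $k$ in the readouts.

Let $\|o\|$ be the largest of the norms $|Y_g(x)|$ among the one or three gadgets involved in $P_o$. Let $\theta_o=\theta$ for ports and $\theta_o=2k\theta$ for atoms. Define
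$$P_o^{\rm far}=P_o\cdot\min\{1,(2-\|o\|/\theta_o)_+\},\qquad P_o^{\rm near}=P_o-P_o^{\rm far}.$$

**Lemma A.2.** *Put $1-\kappa'=(1-\kappa)(1-\sqrt\kappa)^k$. The following hold for every $x$.*

*(a) For each family $\mathcal F$, we have $\sum_{o\in\mathcal F}|P_o^{\rm near}(x)|\le C_\kappa$, a constant depending on $\kappa$.*

*(b) For an atom $y$, we have $P_y^{\rm near}(x)\le\ell_y(x)^k\,\mathbf 1[x\text{ matches }(y,s)\text{ for some }s]$.*

*(c) For a signed port $o$, we have $P_o^{\rm near}(x)\ge0$. If $x$ matches $(y,s)$, then $P_o^{\rm near}(x)\ge(1-\kappa')\,\ell_y(x)^kP_o[y,s]$.*

*Proof.* (a) For one gadget, $\sum_{\beta,\sigma}P_{(g,\beta,\sigma)}\le2|Y_g|^k$. For an atom, $|P_y|\le C_\kappa|\ell_y|^{k-4}\|y\|^4$. Charge the atom to a gadget attaining $\|y\|$. Since $k-4\ge2$, the atoms touching $g$ satisfy $\sum_y|\ell_y|^{k-4}\le|Y_g|^{k-4}$. In both cases Lemma A.1(b) finishes the proof.

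(b) We always have $P_y\le\ell^k$. Suppose $P_y^{\rm near}>0$, and rescale so that $\ell=1$. Then $\Pi_y<\kappa^2/(k+1)$. The second part of $\Pi_y$ shows that each $z_j^r$ is within $\kappa/\sqrt{k+1}$ of a sign $s_j^r$. The third part forces $s_j^1s_j^2=s_j^0$, so $s$ is a pattern. The first part bounds the remaining coordinates, which gives $|Y_{g_r}-Y_{g_r}[y,s]|\le\kappa$. Undoing the rescaling, $2k\theta\le\|y\|\le k|\ell|$. So $x$ matches $(y,s)$.

(c) Nonnegativity is clear, so assume $P_o[y,s]\ne0$. Then $|Y_g|\ge|\ell_y|\ge2\theta$, and so $P_o^{\rm near}=P_o$. Rescale to $\ell_y=1$. In each nonzero ideal term, $X_a$ and $-\sigma X'_a$ have the same sign.

For a parent there is one such term, and each of its factors has relative error at most $\kappa$. For a member there are $q$ equal terms. At most $\kappa q$ coordinates have error above $\sqrt{\kappa/q}$, so in at least $(1-\kappa)q$ terms every factor has relative error at most $\sqrt\kappa$. Each such term keeps a fraction $(1-\sqrt\kappa)^k$ of its ideal value. □

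### A.5 Near parts are conserved

For a family $\mathcal F$, let $Q_{\mathcal F}=\sum_{o\in\mathcal F\text{ active}}P_o^{\rm near}$. This function is not a low-degree polynomial. The next lemma shows that $k$-wise independence nevertheless almost determines its mean among distributions close to $D$.

**Lemma A.3 (Conservation).** *With probability $1-o(1)$, every family $\mathcal F$, of level $i$ say, and every $D'\in\mathcal D_{\rm kwi}$ with $\Delta(D,D')\le\delta$ satisfy*
$$\Big|\int Q_{\mathcal F}\,dD'-\int Q_{\mathcal F}\,d\tilde D\Big|\le\big(O(C_\kappa\delta)+o(1)\big)\eta_i .$$

*Proof.* The sum of $P_o$ over active objects has degree at most $k$, so it has the same integral under $D'$ and $\tilde D$. These two measures have equal total mass, and by (6) their $\ell_1$ distance is at most $3\delta$. It therefore suffices to prove that, for some number $c_{\mathcal F}$ and all $x$,
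$$\Big|\sum_{o\text{ active}}P_o^{\rm far}(x)-c_{\mathcal F}\Big|\le\Big(C_\kappa+\frac3{q\delta}\Big)\eta_i.\tag{8}$$

**Step 1: Centering.** Every object of $\mathcal F$ is active with the same probability $\pi\in\{\eta_i/2,\eta_i/4\}$. Let $d_o=\mathbf 1[o\text{ active}]-\pi$. For a $W$-orbit $\mathcal O\subseteq\mathcal F$, put
$$\zeta_{\mathcal O}(x)=\sum_{o\in\mathcal O}d_o\big(P_o^{\rm far}(x)-\mathbf E_{U_n}P_o^{\rm far}\big).$$
Since $P_{o+w}(x)=P_o(\phi(w)x)$, Fact 2.2 shows that $\sum_{o\in\mathcal O}P_o(x)$ does not depend on $x$. Hence
$$\sum_{o\text{ active}}P_o^{\rm far}(x)=c_{\mathcal F}+\sum_{\mathcal O}\zeta_{\mathcal O}(x)-\pi\sum_{o\in\mathcal F}P_o^{\rm near}(x).$$
By Lemma A.2(a), it remains to bound $|\sum_{\mathcal O}\zeta_{\mathcal O}(x)|$ by $3\eta_i/(q\delta)$.

Each $\zeta_{\mathcal O}$ depends on $q^{O(1)}$ representative matrices, and each matrix affects $q^{O(1)}$ orbits. So the orbits can be split into $J=q^{O(1)}$ groups, within each of which they use disjoint sets of matrices. Put $\lambda=qJ\delta n/\eta_i$.

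Fix $\phi$ and the instance. Multiplying row $\xi$ of every matrix by $x_\xi$ preserves the law of $V$. So the law of $\zeta_{\mathcal O}(x)$ does not depend on $x$, and its mean is zero. The numbers $\Lambda_{\mathcal O}^\pm=\ln\mathbf E_Ve^{\pm\lambda\zeta_{\mathcal O}(x)}$ are thus nonnegative and independent of $x$. We will show that
$$\mathbf E\sum_{\mathcal O}\Lambda^\pm_{\mathcal O}=o(n),\tag{9}$$
where the expectation is over $\phi$ and the instance.

Given (9), both sums are at most $n$ with probability $1-o(1)$. In that case, for each group and each $x$, the sum of $\zeta_{\mathcal O}(x)$ over the group exceeds $3n/\lambda$ in absolute value with probability at most $2e^{-2n}$. A union bound over the $J2^n$ choices gives (8).

**Step 2: Averaging over the instance.** There is a number $B=q^{O(1)}n^{-k/2}$ such that $P_o^{\rm far}$, as a function of the readouts, is bounded by $B$ and is $B\sqrt n$-Lipschitz. By (W2), one unit has at most $K_i$ active objects in $\mathcal O$. (At level $0$ it has at most one.) By (2), the maximality of $L$, and $k\ge6$,
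$$\lambda K_iB\le q^{O(1)}\max\big(\delta q^Ln^{1-k/2},\,nq^{-L}\big)\le q^{O(1)}n^{-1/3}.\tag{10}$$

Fix $\phi$, $V$ and $x$. Over the choice of instance, $\lambda\zeta_{\mathcal O}(x)$ is a sum of independent centered terms, one per unit. By (10), each term has absolute value at most $1$. Let $Z=Z(V)$ be the standard deviation of this sum. The inequality $e^t\le1+t+t^2$ for $|t|\le1$, followed by Jensen's inequality, gives
$$\mathbf E_{\rm instance}\Lambda_{\mathcal O}^\pm\le\ln\mathbf E_Ve^{Z^2}.$$

**Step 3: $Z$ is concentrated.** The quantity $Z/\lambda$ is a seminorm of the vector $(P_o^{\rm far}(x)-\mathbf E_{U_n}P_o^{\rm far})_{o\in\mathcal O}$. By the Cauchy–Schwarz inequality within each unit, this seminorm is at most $\sqrt{K_i\pi}$ times the Euclidean norm.

Change $V$ by $E$. By pairwise independence of $\mathcal C$, the squared changes of the readouts sum over $\mathcal O$ to $O(N|E|^2/n^2)$, for every $x$. So the vector moves by $O(B\sqrt{N/n}\,|E|)$. The squared Lipschitz constant of $Z$ is therefore
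$$O(\lambda^2K_i\pi B^2N/n)\le q^{O(1)}\lambda K_iB\le n^{-1/4}.$$

Let $\bar Z=\mathbf E_VZ$. By Fact 2.3, the event $Z>\bar Z+1$ contributes at most $e^{2\bar Z^2}n^{-\omega(1)}$ to $\mathbf E_Ve^{Z^2}$. Outside this event, $e^{Z^2}\le e^{4\bar Z^2}$ if $\bar Z\ge1$, and $e^{Z^2}\le1+e^4Z^2$ if $\bar Z<1$. In both cases,
$$\ln\mathbf E_Ve^{Z^2}\le O(\mathbf E_VZ^2)+n^{-\omega(1)}.$$

**Step 4: The second moment.** We have $\mathbf E_{\phi,V}Z^2=\lambda^2\,\mathbf E\,\zeta_{\mathcal O}(x)^2$, and we may take $x$ uniform here. Replacing $P^{\rm far}$ by $P$ changes this quantity by $n^{-\omega(1)}$. This follows from the first claim of Lemma A.1, since all the variables involved are polynomially bounded.

Fix $o\in\mathcal O$, and let $\tilde P=P_o-\mathbf E_{U_n}P_o$. For $c\in\mathcal C$, let $\Gamma(c)=\mathbf E_{V,x}\tilde P(x)\tilde P(cx)$. By (W1), the matrices appearing in $P_o$ lie in distinct orbits, so $\Gamma$ does not depend on $\phi$. We have $\Gamma(1)=O(B^2)$, and Fact 2.2 gives $\sum_c\Gamma(c)=0$.

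For $w\ne w'$, the codeword $\phi(w+w')$ is uniform among the nonidentity codewords. So $\mathbf E_\phi\Gamma(\phi(w+w'))=-\Gamma(1)/(N-1)$. The instance is independent of $\phi$, and therefore
$$\mathbf E\sum_{w,w'}d_{o+w}d_{o+w'}\Gamma(\phi(w+w'))\le2\Gamma(1)\,\mathbf E\sum_wd_{o+w}^2=O(\pi NB^2).$$

Finally, $|\mathcal F|\le q^{O(1)}q^{3L}\eta_i$. Summing over the orbits and using (2),
$$\mathbf E\sum_{\mathcal O}\Lambda_{\mathcal O}^\pm\le O(\lambda^2\pi B^2|\mathcal F|)+o(1)\le q^{O(1)}\delta^2n^{2-k}q^{3L}+o(1)\le q^{O(1)}n^{1-\varepsilon}=o(n).$$
This proves (9), and hence the lemma. □

### A.6 No instances are far

*Proof of Lemma 3.3, part 2.* Assume (6) and the conclusions of Lemmas A.1 and A.3.

We first compute $\int Q_{\mathcal F}\,d\tilde D$ for a family of level $i$. By Lemma A.1(a), up to an error $n^{-\omega(1)}$, only atoms touching an active gadget of depth $i$ or $i+1$ contribute. These atoms have mass $O(q\mu_i)$. Replacing their readouts by the ideal ones changes $Q_{\mathcal F}$ by at most $q^{O(1)}\theta$. The total error is thus $o(\mu_i)$. By (5) and (7),
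$$\int Q_{\mathcal F}\,d\tilde D=\begin{cases}(1+o(1))\mu_i&\text{for atoms of depth }i,\\(2+o(1))\mu_{i+1}/q=(4+o(1))\mu_i&\text{for ports of level }i\ge1,\\(1+o(1))\mu_1/q=(2+o(1))\mu_0&\text{for ports of level }0.\end{cases}\tag{11}$$
The correction term in (5) affects only the last line, where it subtracts $\mu_1/q$. This is the defect.

Suppose that some $D'\in\mathcal D_{\rm kwi}$ has $\Delta(D,D')\le\delta$. By Lemma A.3, the values (11) hold for $D'$ up to an error $\tau\mu_i$, where $\tau=O(C_\kappa\delta)+o(1)$.

For $x\sim D'$, let $S_i$ be the expected total weight of the matches of $x$ with active atoms of depth $i$. Let $R_i$ be the part of $S_i$ coming from matches in which $\sigma_0(s)$ equals the frozen value. Put $\operatorname{loss}_i=1-R_i/\mu_i$.

*The last level.* With probability at least $\mu_L-o(1)$, a sample of $D$ has a match counted by $R_L$, of weight $1-o(1)$. This event loses at most $\delta$ in probability under $D'$. Since $\mu_L=\Theta(1)$, we have $\operatorname{loss}_L\le\tau$, after enlarging the constant in $\tau$.

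*From depth $i+1$ to depth $i\ge1$.* Lemma A.2(b) and the first line of (11) give $S_i\ge(1-\tau)\mu_i$. A match with the wrong $\sigma_0$ has a wrong $\sigma_1$ or $\sigma_2$. So its ideal value is $2$ at the active signed port of one of its children.

Each active gadget has exactly one active signed port, and a point matches at most one atom touching that gadget. Hence Lemma A.2(c) and the second line of (11) give
$$(1-\kappa')\Big(\frac2qR_{i+1}+2(S_i-R_i)\Big)\le(4+\tau)\mu_i .$$
Divide by $\mu_i$, and use $\mu_{i+1}=2q\mu_i$ and $\kappa'\le1/2$. We obtain
$$\operatorname{loss}_i\le2\operatorname{loss}_{i+1}+4\kappa'+2\tau .$$
It follows that $\operatorname{loss}_1\le2^L(4\kappa'+2\tau)$.

*The roots.* Lemma A.2(c) and the last line of (11) give $(1-\kappa')\frac2qR_1\le(2+\tau)\mu_0$. That is,
$$4(1-\kappa')(1-\operatorname{loss}_1)\le2+\tau .$$
Recall that $L\le k/\varepsilon'$. Choose $\kappa$ so that $2^{k/\varepsilon'}\kappa'\le0.01$. Then choose $\delta_0$ so that $2^{k/\varepsilon'}\tau\le0.01$ for all $\delta\le\delta_0$ and all large $n$. The left side of the last inequality is then more than $3$, and the right side is less than $3$. So no such $D'$ exists, and $\Delta(D,\mathcal D_{\rm kwi})>\delta$. □
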